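# MODERATE AND LARGE DEVIATIONS FOR U-PROCESSES: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** One short argument is given for Eichelsbacher's moderate and large deviation principles for U-processes and V-processes. As in his theorems, the processes are separable, and the class of kernels is uniformly bounded, is totally bounded in $L_2$, and satisfies a condition on Rademacher averages of independent blocks. The moderate deviation principle is obtained on all scales $\sqrt n\ll b_n\ll n$, without a logarithmic restriction. The proof consists of a Laplace transform bound, derived directly from Jensen's inequality, and a reduction to multinomial frequencies. It quotes no concentration inequality, no hypergraph factorization and no earlier deviation result for U-statistics.

*Mathematics Subject Classification.* 60F10, 60E15, 62G20.

*Key words and phrases.* U-processes, V-processes, large and moderate deviations, suprema of empirical processes, VC classes.

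## 1. Introduction

Consider independent random variables $X_1,X_2,\dots$ with common law $\mu$ on an arbitrary measurable space $(S,\mathcal S)$. Fix $m\ge1$ and put $Q:=\mu^{\otimes m}$. For $n\ge m$, the empirical measure and the U-empirical measure are

$$L_n:=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad L_n^m:=\frac{(n-m)!}{n!}\sum_{i_1,\dots,i_m\le n\ \text{distinct}}\delta_{(X_{i_1},\dots,X_{i_m})}.$$

A kernel is a measurable real function on $S^m$, and $\nu(h)$ stands for $\int h\,d\nu$. Let $\mathcal H$ be a nonempty, uniformly bounded class of kernels. A finite signed measure $\nu$ on $S^m$ defines a point $\nu|_{\mathcal H}:=(\nu(h))_{h\in\mathcal H}$ of the space $l_\infty(\mathcal H)$, which carries the supremum norm $\|\cdot\|_{\mathcal H}$. The random points $L_n^m|_{\mathcal H}$ and $L_n^{\otimes m}|_{\mathcal H}$ are the U-process and the V-process indexed by $\mathcal H$.

Random points $Z_n$ of $l_\infty(\mathcal H)$ obey the large deviation principle (LDP) with speed $a_n\to0$ and good rate function $I$ if the sets $\{I\le r\}$, $r<\infty$, are compact and every $\Gamma\subset l_\infty(\mathcal H)$ satisfies

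$$-\inf_{\operatorname{int}\Gamma}I\le\liminf_{n\to\infty}a_n\log\mathbb P_*(Z_n\in\Gamma)\le\limsup_{n\to\infty}a_n\log\mathbb P^*(Z_n\in\Gamma)\le-\inf_{\operatorname{cl}\Gamma}I.$$

Here $\mathbb P_*$ and $\mathbb P^*$ are inner and outer probability, so the usual statement follows on any $\sigma$-field for which the $Z_n$ are measurable. For positive numbers $b_n$ with

$$b_n/n\to0\qquad\text{and}\qquad n/b_n^2\to0,\tag{1.1}$$

the moderate deviation principle (MDP) for $Z_n$ is the LDP for $(n/b_n)Z_n$ with speed $n/b_n^2$.

The rate function on the moderate scale will be

$$I_{\mathcal H}(x):=\inf\Big\{\frac12\int\Big(\frac{d\gamma}{d\mu}\Big)^2d\mu:\ \Big(\sum_{i=1}^m\mu^{\otimes(i-1)}\otimes\gamma\otimes\mu^{\otimes(m-i)}\Big)\Big|_{\mathcal H}=x\Big\},\tag{1.2}$$

where $\gamma\ll\mu$ runs through the finite signed measures with $\gamma(S)=0$. On the large scale it will be

$$J_{\mathcal H}(x):=\inf\big\{D(\rho\,|\,\mu):\ \rho^{\otimes m}|_{\mathcal H}=x\big\},\tag{1.3}$$

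where $\rho$ runs through the probability measures on $S$ and $D$ is relative entropy. These are the rate functions of Eichelsbacher (1998), written in terms of first marginals: the measure in (1.2) has first marginal $\gamma$, and $D(\rho^{\otimes m}|Q)=mD(\rho|\mu)$.

For $m=1$, Wu (1994) characterized the bounded classes for which these principles hold. For general $m$, finitely many kernels are covered by the work of Eichelsbacher and Schmock (2002, 2003) on U-empirical measures, and Serfling and Wang (2000) obtained an LDP for U-processes on Polish spaces. Our subject is the pair of main results in Eichelsbacher (1998), Theorems 2.4 and 2.6 in the preprint numbering, which we use throughout. Their proof has three substantial inputs: the results for finitely many kernels, an isoperimetric inequality of Talagrand (1994), and the factorization of complete hypergraphs due to Baranyai (1975). A union bound over the factors leads to the extra assumption $n\log n/b_n^2\to0$ in the MDP.

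Known tools already remove the third input. The averaging argument of Hoeffding (1963, Section 5) transfers Laplace transform bounds from independent sums to U-statistics. It applies equally to suprema; see the truncation step in Eichelsbacher (1998), or Clémençon, Lugosi and Vayatis (2008). This route still needs the results for finitely many kernels and a form of Talagrand's inequality. The latter can be proved by the entropy method (Ledoux 1996, Bousquet 2002, Klein and Rio 2005; see Ledoux 2019 for a streamlined account). It can also be proved by symmetrization, the convex distance inequality and a second concentration bound for the random variance (Panchenko 2003).

We dispense with all three inputs. The main point is that one can afford to lose a factor in front of the expected supremum. With that loss, the required bound reduces to an elementary inequality for one random variable, and no random variance appears. The same bound lets us replace the kernels by step functions, after which only a multinomial vector remains.

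Write $d_2(f,g):=\|f-g\|_{L_2(Q)}$. Like Eichelsbacher, we assume throughout that $\mathcal H$ is countable or that the U-process is separable. By this we mean that for each $n$ there is a countable $\mathcal H_0\subset\mathcal H$ such that, almost surely, every $h\in\mathcal H$ is the $d_2$-limit of a sequence $f_l\in\mathcal H_0$ with $L_n^m(f_l)\to L_n^m(h)$. The kernels need not be symmetric.

Section 2 states the two theorems and proves them together. Section 3 deduces the MDP for Vapnik–Červonenkis classes, and Section 4 gives two examples. We do not treat Eichelsbacher's extensions to unbounded kernels, or the variant under a decoupled chaos condition in his Theorem 3.9(b).

## 2. Moderate and large deviations via step kernels

Put $k:=\lfloor n/m\rfloor$. The blocks $Y_i:=(X_{(i-1)m+1},\dots,X_{im})$ are independent with law $Q$. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs, independent of the blocks, and set

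$$H(n,\eta):=\mathbb E\sup_{f,g\in\mathcal H,\ d_2(f,g)\le\eta}\Big|\sum_{i=1}^k\varepsilon_i(f-g)(Y_i)\Big|.\tag{2.1}$$

For uncountable $\mathcal H$, we read (2.1) as the supremum of the same expression over finite subclasses. Using outer expectation instead would only strengthen the hypotheses below.

**Theorem 2.2** (Moderate deviations). *Suppose that $0\le h\le1$ for all $h\in\mathcal H$ and that $(\mathcal H,d_2)$ is totally bounded. Let $(b_n)$ satisfy (1.1) and*

$$\lim_{\eta\to0}\limsup_{n\to\infty}\frac{H(n,\eta)}{b_n}=0.$$

*Then both $(L_n^m-Q)|_{\mathcal H}$ and $(L_n^{\otimes m}-Q)|_{\mathcal H}$ obey the MDP in $l_\infty(\mathcal H)$ with speed $n/b_n^2$ and good rate function $I_{\mathcal H}$.*

**Theorem 2.3** (Large deviations). *Suppose that $0\le h\le1$ for all $h\in\mathcal H$, that $(\mathcal H,d_2)$ is totally bounded, and that*

$$\lim_{\eta\to0}\limsup_{n\to\infty}\frac{H(n,\eta)}{n}=0.$$

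*Then both $L_n^m|_{\mathcal H}$ and $L_n^{\otimes m}|_{\mathcal H}$ obey the LDP in $l_\infty(\mathcal H)$ with speed $1/n$ and good rate function $J_{\mathcal H}$.*

The only large deviation result we quote is the Gärtner–Ellis theorem in $\mathbb R^d$ (Dembo and Zeitouni 1998, Theorem 2.3.6). Suppose that $a_n\to0$ and that $a_n\log\mathbb E\exp(\langle\theta,W_n\rangle/a_n)$ converges on $\mathbb R^d$ to a finite differentiable function of $\theta$. Then $W_n$ obeys the LDP with speed $a_n$, and its good rate function is the Legendre transform of the limit.

### 2.1. An exponential inequality

The statement of the next lemma is known, since it follows from the sharper bound of Bousquet (2002). Our contribution is the proof, which we have not found in the literature. Tensorizing a one-variable inequality in this manner is in the spirit of the infimum-convolution arguments of Maurey (1991) and Samson (2007). A Gaussian inequality of similar form appears in Vitale (1996).

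**Lemma 2.4.** *Let $\mathcal F$ be a nonempty countable class of kernels with $|f|\le\beta$, $Q(f)=0$ and $Q(f^2)\le v$ for all $f\in\mathcal F$. Then $Z:=\sup_{f\in\mathcal F}\sum_{i=1}^kf(Y_i)$ satisfies*

$$\log\mathbb Ee^Z\le e^\beta\big(\mathbb EZ+kv/2\big).$$

*Proof.* By bounded convergence we may take $\mathcal F$ finite. Put $K:=e^\beta$ and let $Y$ have law $Q$. We claim that for all real numbers $(c_f)_{f\in\mathcal F}$,

$$\log\mathbb E\exp\max_f\big(c_f+f(Y)\big)\le\frac{Kv}2+\mathbb E\max_f\big(c_f+Kf(Y)\big).\tag{2.5}$$

Adding a constant to all $c_f$ changes both sides equally, so assume that $\max_fc_f=c_g=0$. Then $u:=\max_f(c_f+f(Y))$ satisfies $g(Y)\le u\le\beta$. Hence

$$e^u\le e^{g(Y)}+K\big(u-g(Y)\big)\le1+g(Y)+\tfrac K2g(Y)^2+K\big(u-g(Y)\big).$$

As $g$ is centered, $\log\mathbb Ee^u\le\mathbb Ee^u-1\le Kv/2+\mathbb E(Ku)$. Since $c_f\le0$, we have $Kc_f\le c_f$, and so $Ku\le\max_f(c_f+Kf(Y))$. This proves (2.5).

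We now insert the factor $K$ one variable at a time. Let $\mathbb E_j$ denote integration over $Y_j$, and $\mathbb E_{\le j}$ integration over $Y_1,\dots,Y_j$. For $0\le j\le k$ put

$$Z_j:=\max_f\Big(\sum_{i\le j}f(Y_i)+K\sum_{i>j}f(Y_i)\Big),\qquad\Phi_j:=\log\mathbb E_{\le j}e^{Z_j}.$$

Thus $\Phi_0=KZ$ and $\Phi_k=\log\mathbb Ee^Z$. With all variables other than $Y_j$ fixed, (2.5) gives $\mathbb E_je^{Z_j}\le\exp(Kv/2+\mathbb E_jZ_{j-1})$. The variable $\mathbb E_j\Phi_{j-1}$ does not depend on $Y_1,\dots,Y_j$. Therefore, by Jensen's inequality and Fubini's theorem,

$$e^{\Phi_j-\mathbb E_j\Phi_{j-1}-Kv/2}\le\mathbb E_{\le j-1}\,e^{\mathbb E_j(Z_{j-1}-\Phi_{j-1})}\le\mathbb E_j\,\mathbb E_{\le j-1}\,e^{Z_{j-1}-\Phi_{j-1}}=1.$$

So $\mathbb E\Phi_j\le\mathbb E\Phi_{j-1}+Kv/2$. Summing over $j=1,\dots,k$ finishes the proof. □

Hoeffding's averaging argument carries the bound over to U-processes.

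**Lemma 2.6.** *Let $\mathcal G$ be a nonempty countable class of kernels with $|g|\le1$ and $Q(g^2)\le\sigma^2$. Put $R:=\mathbb E\sup_{g\in\mathcal G}|\sum_{i\le k}\varepsilon_ig(Y_i)|$. Then for all $\lambda>0$,*

$$\log\mathbb E\exp\big(\lambda k\|L_n^m-Q\|_{\mathcal G}\big)\le e^{2\lambda}\big(2\lambda R+k\lambda^2\sigma^2/2\big).$$

*Proof.* The measure $k(L_n^m-Q)$ is the average of $\sum_{i\le k}(\delta_{Y_i}-Q)$ over the $n!$ permutations of $X_1,\dots,X_n$, and all permuted samples have the same law. By convexity, the left side is therefore at most $\log\mathbb Ee^Z$, where

$$Z:=\lambda\sup_{g\in\mathcal G}\Big|\sum_{i\le k}\big(g(Y_i)-Q(g)\big)\Big|.$$

Let $(Y_i')$ be an independent copy of $(Y_i)$. The usual symmetrization gives

$$\mathbb EZ\le\lambda\,\mathbb E\sup_{g\in\mathcal G}\Big|\sum_{i\le k}\varepsilon_i\big(g(Y_i)-g(Y_i')\big)\Big|\le2\lambda R.$$

Now apply Lemma 2.4 to $\{\pm\lambda(g-Q(g)):g\in\mathcal G\}$, with $\beta=2\lambda$ and $v=\lambda^2\sigma^2$. □

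### 2.2. Proof of Theorems 2.2 and 2.3

We follow the standard scheme of exponential approximation (Dembo and Zeitouni 1998, Section 4.2.2), as do Wu and Eichelsbacher. Finite partitions are also a familiar device in this context; compare de Acosta (1994) and Eichelsbacher and Schmock (2002).

Call the setting of Theorem 2.2 case (M). Call that of Theorem 2.3 case (L), and put $b_n:=n$ there. In both cases $\sqrt n/b_n\to0$, and $b_n\le n$ for large $n$. Set

$$a_n:=\frac n{b_n^2},\qquad\gamma_n:=\frac n{b_n}(L_n-\mu),$$

and let $\xi_n$ be either $\frac n{b_n}(L_n^m-Q)|_{\mathcal H}$ or $\frac n{b_n}(L_n^{\otimes m}-Q)|_{\mathcal H}$. For a finite signed measure $\gamma$ on $S$ define

$$\begin{aligned}
\text{(M)}\quad&c(\gamma):=\frac12\int\Big(\frac{d\gamma}{d\mu}\Big)^2d\mu,&\Psi(\gamma)&:=\sum_{i=1}^m\mu^{\otimes(i-1)}\otimes\gamma\otimes\mu^{\otimes(m-i)},\\
\text{(L)}\quad&c(\gamma):=D(\mu+\gamma\,|\,\mu),&\Psi(\gamma)&:=(\mu+\gamma)^{\otimes m}-Q.
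\end{aligned}$$

Here $c(\gamma):=\infty$ unless $\gamma\ll\mu$, $\gamma(S)=0$ and, in case (L), $\mu+\gamma\ge0$. Write $F(\gamma):=\Psi(\gamma)|_{\mathcal H}$ and $\Lambda_r:=\{c\le r\}$. Up to a translation by $Q|_{\mathcal H}$ in case (L), both theorems assert that $\xi_n$ obeys the LDP with speed $a_n$ and good rate function

$$I(x):=\inf\{c(\gamma):F(\gamma)=x\}.$$

*Step kernels.* Given $\eta>0$, cover $\mathcal H$ by finitely many open balls $B_j:=\{h\in\mathcal H:d_2(h,h_j)<\eta\}$ with centers $h_1,\dots,h_N\in\mathcal H$. Linear combinations of indicators of measurable rectangles are dense in $L_2(Q)$. Hence there are a finite measurable partition $\mathcal A$ of $S$ and kernels $s_1,\dots,s_N$, constant on each product of $m$ cells, with $d_2(h_j,s_j)<\eta$.

By truncating, we may assume $0\le s_j\le1$. We may also assume that every cell has positive measure, since attaching the null cells to a non-null one changes the $s_j$ only on a $Q$-null set. For $h\in\mathcal H$ let $s_h:=s_j$, where $j$ is the first index with $h\in B_j$. Then $d_2(h,s_h)\le2\eta$.

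Write $[\gamma]:=(\gamma(A))_{A\in\mathcal A}$. Each of the $N$ numbers $\Psi(\gamma)(s_j)$ is a polynomial in $[\gamma]$. So there is a continuous map $F_\eta:\mathbb R^{\mathcal A}\to l_\infty(\mathcal H)$ with

$$F_\eta([\gamma])(h)=\Psi(\gamma)(s_h).$$

*The cell frequencies.* Let $\theta:S\to\mathbb R$ be constant on cells, and put $\bar\theta:=\theta-\mu(\theta)$. By independence,

$$a_n\log\mathbb Ee^{\gamma_n(\theta)/a_n}=(n/b_n)^2\log\mu\big(e^{b_n\bar\theta/n}\big).$$

This equals $\log\mu(e^{\bar\theta})$ in case (L), and tends to $\mu(\bar\theta^2)/2$ in case (M). By the Gärtner–Ellis theorem, $[\gamma_n]$ obeys the LDP in $\mathbb R^{\mathcal A}$ with speed $a_n$. In both cases the Legendre transform at $w$ is $c(\gamma^w)$, where $\gamma^w$ has $\mu$-density $w_A/\mu(A)$ on the cell $A$. Jensen's inequality on each cell gives

$$c(\gamma^w)\le c(\gamma)\qquad\text{if }w=[\gamma].\tag{2.7}$$

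It remains to pass from $F_\eta$ to $F$. This takes two estimates, which are proved at the end of the section: for all $0\le r<\infty$ and $\delta>0$,

$$\lim_{\eta\to0}\ \sup_{\gamma\in\Lambda_r}\|F(\gamma)-F_\eta([\gamma])\|_{\mathcal H}=0,\tag{2.8}$$

$$\lim_{\eta\to0}\ \limsup_{n\to\infty}\ a_n\log\mathbb P^*\big(\|\xi_n-F_\eta([\gamma_n])\|_{\mathcal H}>\delta\big)=-\infty.\tag{2.9}$$

*Compactness of the level sets.* Identify $\gamma\in\Lambda_r$ with its density. In case (M), $\Lambda_r$ is a closed ball in the Hilbert space of centered functions in $L_2(\mu)$, so it is weakly compact. In case (L), it is a convex, uniformly integrable subset of $L_1(\mu)$, and it is closed by Fatou's lemma. It is therefore weakly compact by the Dunford–Pettis theorem.

The maps $\gamma\mapsto F_\eta([\gamma])$ are continuous from the weak topology to the norm topology. By (2.8), so is $F$ on $\Lambda_r$. Thus $F(\Lambda_r)$ is compact, and so is $\{I\le r\}=\bigcap_{r'>r}F(\Lambda_{r'})$.

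*Proof of the upper bound.* We may assume that $\Gamma\ne\emptyset$ and $\inf_{\operatorname{cl}\Gamma}I>0$. Fix $0\le r<\inf_{\operatorname{cl}\Gamma}I$. The compact set $F(\Lambda_r)$ misses $\operatorname{cl}\Gamma$, so its distance from $\Gamma$ exceeds $2\delta$ for some $\delta>0$. Choose $\eta$ so that the supremum in (2.8) is below $\delta$ and the upper limit in (2.9) is below $-r$.

The set $C:=\{w:\operatorname{dist}(F_\eta(w),\Gamma)\le\delta\}$ is closed. Every $w\in C$ has $c(\gamma^w)>r$, since otherwise $F(\gamma^w)$ would be a point of $F(\Lambda_r)$ within $2\delta$ of $\Gamma$. Now

$$\mathbb P^*(\xi_n\in\Gamma)\le\mathbb P([\gamma_n]\in C)+\mathbb P^*\big(\|\xi_n-F_\eta([\gamma_n])\|_{\mathcal H}>\delta\big).$$

Hence $\limsup_na_n\log\mathbb P^*(\xi_n\in\Gamma)\le-r$. Let $r$ increase to $\inf_{\operatorname{cl}\Gamma}I$.

*Proof of the lower bound.* Take $\gamma$ with $r:=c(\gamma)<\infty$ and $x:=F(\gamma)\in\operatorname{int}\Gamma$. Choose $\delta>0$ so that $\Gamma$ contains the ball of radius $2\delta$ about $x$, and choose $\eta$ for this $r$ and $\delta$ as above. The open set $O:=\{w:\|F_\eta(w)-x\|_{\mathcal H}<\delta\}$ contains $[\gamma]$. By (2.7), $\liminf_na_n\log\mathbb P([\gamma_n]\in O)\ge-r$. Moreover,

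$$\mathbb P_*(\xi_n\in\Gamma)\ge\mathbb P([\gamma_n]\in O)-\mathbb P^*\big(\|\xi_n-F_\eta([\gamma_n])\|_{\mathcal H}>\delta\big),$$

and the subtracted term decays at a strictly faster exponential rate. So $\liminf_na_n\log\mathbb P_*(\xi_n\in\Gamma)\ge-c(\gamma)$. Optimize over $\gamma$.

*Proof of (2.8).* Let $\gamma\in\Lambda_r$ and $g:=h-s_h$, so that $|g|\le1$ and $Q(g^2)\le4\eta^2$. We must bound $|\Psi(\gamma)(g)|$. In case (M), the Cauchy–Schwarz inequality gives $|\Psi(\gamma)(g)|\le2m\eta\sqrt{2r}$.

In case (L), use the entropy inequality $\nu(f)\le D(\nu|Q)+\log Q(e^f)$ with $\nu=(\mu+\gamma)^{\otimes m}$ and $f=\pm t(g-Q(g))$, $t>0$. Since $Q(e^f)\le1+e^{2t}Q(f^2)/2$, it yields

$$|\Psi(\gamma)(g)|\le mr/t+2te^{2t}\eta^2.$$

Let $\eta\to0$ and then $t\to\infty$.

*Proof of (2.9).* Tuples with a repeated index form a fraction at most $m^2/n$ of $\{1,\dots,n\}^m$. Hence $|L_n^m(f)-L_n^{\otimes m}(f)|\le m^2/n$ whenever $0\le f\le1$. Apply this to $f=s_h$, and for the V-process also to $f=h$. By separability, almost surely

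$$\|\xi_n-F_\eta([\gamma_n])\|_{\mathcal H}\le\frac n{b_n}\|L_n^m-Q\|_{\mathcal G}+\frac{2m^2}{b_n}+T_n,\tag{2.10}$$

where $\mathcal G:=\{h-s_j:j\le N,\ h\in B_j\cap\mathcal H_0\}$ is countable and

$$T_n:=\max_{j\le N}\Big|\frac n{b_n}(L_n^{\otimes m}-Q)(s_j)-\Psi(\gamma_n)(s_j)\Big|.$$

As $\delta$ is arbitrary, the three terms in (2.10) may be treated separately. The second is deterministic and tends to zero.

For the first, apply Lemma 2.6 with $\sigma=2\eta$ and $\lambda=tb_n/n$, where $t>0$ is fixed. Then $\lambda\le t$ for large $n$. The splitting $h-s_j=(h-h_j)+(h_j-s_j)$ gives $R\le H(n,\eta)+N\sqrt n$. By Markov's inequality,

$$a_n\log\mathbb P\Big(\frac n{b_n}\|L_n^m-Q\|_{\mathcal G}>\delta\Big)\le-t\delta\,\frac kn+2e^{2t}\Big(t\,\frac{H(n,\eta)+N\sqrt n}{b_n}+t^2\eta^2\Big).$$

Take the upper limit in $n$ and then let $\eta\to0$. By hypothesis, the right side tends to $-t\delta/m$, and $t$ is arbitrarily large.

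The third term vanishes in case (L). In case (M), put $\Delta:=L_n-\mu=(b_n/n)\gamma_n$. Telescoping twice gives

$$L_n^{\otimes m}-Q-\Psi(\Delta)=\sum_{1\le i<l\le m}L_n^{\otimes(i-1)}\otimes\Delta\otimes\mu^{\otimes(l-i-1)}\otimes\Delta\otimes\mu^{\otimes(m-l)}.$$

The integral of a step kernel $s_j$ against any summand has modulus at most $(\sum_A|\Delta(A)|)^2$. Therefore

$$T_n\le m^2\,\frac{b_n}n\Big(\sum_{A\in\mathcal A}|\gamma_n(A)|\Big)^2.$$

Since $b_n/n\to0$, the event $\{T_n>\delta\}$ forces $[\gamma_n]$ out of any given compact set once $n$ is large. The LDP for $[\gamma_n]$ has a good rate function, so $a_n\log\mathbb P(T_n>\delta)\to-\infty$ for each fixed $\eta$. This proves (2.9), and with it both theorems. □

## 3. Deviation results for VC classes of functions

To reach the full range (1.1) for Vapnik–Červonenkis (VC) classes, Eichelsbacher (1998, Theorem 3.9(a)) gives a second argument. It uses the Hoeffding decomposition and a Bernstein-type inequality of Arcones and Giné (1994) for degenerate U-processes. For non-asymptotic bounds along those lines, see also Arcones (1995) and Minsker and Yao (2026). Since Theorem 2.2 already covers the full range, no second argument is needed here.

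Let $N(\varepsilon,T,d)$ be the least number of closed $\varepsilon$-balls needed to cover a pseudometric space $(T,d)$. We use Dudley's entropy bound in the following form (van der Vaart and Wellner 1996, Corollary 2.2.8). There is a universal constant $C_0$ such that, for finite $T\subset[0,1]^k$ and $d(s,t)^2:=k^{-1}\sum_i(s_i-t_i)^2$,

$$\mathbb E\max_{t\in T}\Big|\sum_{i\le k}\varepsilon_it_i\Big|\le\sqrt k\,\Big(1+C_0\int_0^1\sqrt{\log N(\varepsilon,T,d)}\,d\varepsilon\Big).\tag{3.1}$$

**Corollary 3.2.** *Let $\mathcal H$ be a uniformly bounded class satisfying the separability assumption of Section 1. Suppose that*

$$\int_0^1\sup_\nu\sqrt{\log N(\varepsilon,\mathcal H,L_2(\nu))}\,d\varepsilon<\infty,$$

*where $\nu$ runs through the probability measures on $S^m$. Then the conclusion of Theorem 2.2 holds for every sequence satisfying (1.1), and the conclusion of Theorem 2.3 holds.*

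*Proof.* After an affine change of the kernels, we may assume $0\le h\le1$. The choice $\nu=Q$ shows that $(\mathcal H,d_2)$ is totally bounded. Apply (3.1), conditionally on the blocks, to an arbitrary finite subclass of $\mathcal H$. Its covering number at radius $\varepsilon$ is at most that of $\mathcal H$ at radius $\varepsilon/2$. Thus $H(n,\eta)=O(\sqrt n)$ uniformly in $\eta$, and both theorems apply. □

The entropy condition holds if $\sup_\nu N(\varepsilon,\mathcal H,L_2(\nu))\le(A/\varepsilon)^p$ for some constants $A,p$ and all $0<\varepsilon<1$. In particular, it holds for uniformly bounded VC subgraph classes (van der Vaart and Wellner 1996, Theorem 2.6.7).

## 4. Examples

### 4.1. Finitely many kernels

If $\mathcal H$ consists of finitely many bounded kernels, then $H(n,\eta)=0$ for small $\eta$. The LDP and MDP for vectors of bounded real U-statistics, which were an input to the original proof, are thus special cases of Section 2.

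### 4.2. U-empirical distribution functions

Let $q$ be any kernel and $\mathcal H:=\{1_{\{q\le t\}}:t\in\mathbb R\}$. Approximating $t$ from above by rationals gives separability. The squared $L_2(\nu)$-distance between the members indexed by $s$ and $t$ is $|\nu(q\le t)-\nu(q\le s)|$, so $N(\varepsilon,\mathcal H,L_2(\nu))\le\lceil\varepsilon^{-2}\rceil$. Corollary 3.2 gives the LDP for $t\mapsto L_n^m(q\le t)$ in the supremum norm, and the MDP for its centered version on every scale (1.1).
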